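# Fast Generalization Bounds with Minimal Dependency on Hypothesis Class via Layered Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Lam showed that distributionally robust optimization (DRO) over a maximum mean discrepancy (MMD) ball has excess risk $O(n^{-1/2})$, with a constant that involves the hypothesis class only through the norm of the true loss. They left faster rates open. We obtain such rates by replacing the ball with a Minkowski sum of layers. This ambiguity set is built from the data and the kernel, without reference to the hypothesis class, and it still covers the true distribution. Under the original assumptions, our bound replaces the global complexity of the kernel by its complexity localized at the standard deviation of the true loss. Under a Bernstein condition, the same set gives rates up to $1/n$, within logarithmic factors, for arbitrarily complex classes and without tuning. The main term is minimax optimal for every kernel spectrum, and no radius of an ordinary MMD ball gives the same guarantee. The construction extends to other integral probability metrics, and gives exactly $O(1/n)$ for finite-dimensional ones.

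## 1 Introduction

Consider a loss $\ell:\mathcal F\times\mathcal Z\to\mathbb R$ and iid data $z_1,\dots,z_n\sim P$ with empirical distribution $\hat P$. Write $Qh=\int h\,dQ$ and $\ell_f=\ell(f,\cdot)$. Let $f^*$ minimize $P\ell_f$, and call $\ell^*=\ell_{f^*}$ the true loss. We measure a decision by its *excess risk*
$$\mathcal E(f)=P\ell_f-P\ell^*.$$
Empirical risk minimization (ERM) minimizes $\hat P\ell_f$, and its guarantees deteriorate as $\mathcal F$ grows. DRO chooses an ambiguity set $\mathcal K$ in the space $\mathcal P$ of distributions and returns
$$f_{\rm dro}\in\arg\min_{f\in\mathcal F}\sup_{Q\in\mathcal K}Q\ell_f .$$

Suppose that a kernel satisfies $k(z,z)\le K^2$, and that $\ell^*$ has norm at most $M$ in its reproducing kernel Hilbert space (RKHS) $\mathcal H$. For a suitable MMD ball, Zeng and Lam [20, Theorem 4.1] proved that
$$\mathcal E(f_{\rm dro})\le \frac{2KM}{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big)\tag{1}$$
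with probability at least $1-\delta$, whatever the other losses are. Their Remark 4.2 raises the problem of moving this rate towards $1/n$. The difficulty is that their argument bounds the excess risk by the width of $\mathcal K$ in the direction $\ell^*$. For a confidence set, this width is ordinarily at least of order $n^{-1/2}$, however curved the risk may be.

Our goal is to solve this problem with one confidence set that serves all hypothesis classes. Let $\sigma(\cdot)$ denote standard deviation under $P$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $k(z,\cdot)$. Put
$$\hat\sigma=\min\{\sigma(\ell^*),\ \sigma(\ell_{f_{\rm dro}}-\ell^*)\}.$$
Under the assumptions of (1), we prove
$$\mathcal E(f_{\rm dro})\lesssim \sqrt{\frac{\sum_l\min\{s^2,M^2\lambda_l\}+s^2\log(e/\delta)}{n}},\tag{2}$$
where $s$ is the larger of $\hat\sigma$ and a floor of at most $KM\sqrt{\log(en/\delta)/n}$.

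This always implies (1) up to an absolute constant. The first entry of $\hat\sigma$ gives a sharper bound that still involves no candidate other than $\ell^*$. The second entry gives fast rates under curvature, such as $(\log n)^d/n$ for a Gaussian kernel in dimension $d$.

Section 2 reviews earlier work. Section 3 gives the general argument, and Sections 4 and 5 specialize it. Section 6 separates the new set from every MMD ball on an explicit example.

## 2 Related Work and Comparisons

We group the relevant literature into three lines and place our result in each.

### 2.1 Bounds from Coverage

MMD DRO and its dual were developed in [16, 21], and [20] converted coverage of $P$ into the bound (1). Dellaporta, Barp and Briol [4] extend (1) to contamination and to several kinds of distribution shift. They also show that $KM/\sqrt n$ is optimal in the worst case. Wolfer and Alquier [18] give variance-aware MMD radii, and Fang et al. [6] obtain $\tilde O(n^{-1/2})$ excess risk from a metric tailored to the loss.

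Our set also covers $P$, but its fast rates come from an additional property: it contains nearly worst-case distributions that are close to $P$ in $\chi^2$-divergence.

### 2.2 Localization and Variability Regularization

Fast rates for ERM follow from local Rademacher complexities [1, 9], and the spectral sum in (2) is Mendelson's expression for that complexity on an RKHS ball [11]. Variation-dependent guarantees are known for divergence DRO [5], Wasserstein DRO [7] and moment penalization [19]. These use the complexity of the given loss class. Penalized selection among nested models [9, 12] is another established way to adapt to an unknown norm.

The exponents in our rates are therefore familiar. What is new is that a plain DRO solution attains them for arbitrary classes, from one ambiguity set that does not depend on the class, on $M$ or on the curvature.

### 2.3 Composite Ambiguity Sets

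Liu, Van Parys and Lam [10] smooth a divergence ball by a weak metric to obtain large-deviation guarantees. We combine the two geometries at many scales. The telescoping decomposition and the selection of scales are borrowed from real interpolation theory [3]. The separate treatment of coarse and fine layers resembles the analysis of decomposable regularizers [13].

## 3 General Results

Each loss is assumed measurable, bounded below and square integrable under $P$, with no uniformity in $f$. As in [20], the minimizers are assumed to exist. The letter $C$ denotes absolute constants.

Let $\mathcal G$ be a symmetric convex class of measurable functions bounded by $1$, separable in the supremum norm. For a finite signed measure $\nu$, put $\|\nu\|_*=\sup_{g\in\mathcal G}|\nu g|$. We write $uS$ for the measure with density $u$ relative to $S$, and $\chi^2(Q\|P)=P(dQ/dP-1)^2$.

**Definition 3.1.** A set $\mathcal K\subset\mathcal P$ is *$(r,\varepsilon)$-anchored* if for each $Q\in\mathcal K$ there is $Q^\circ\in\mathcal K$ with $\chi^2(Q^\circ\|P)\le r^2$ and $\|Q-Q^\circ\|_*\le\varepsilon$.

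**Theorem 3.2 (A DRO Bound for Anchored Sets).** *Suppose that $\mathcal K$ contains $P$ and is $(r,\varepsilon)$-anchored. Then, for every hypothesis class, every $M>0$ and every $g\in M\mathcal G+\mathbb R$,*
$$\mathcal E(f_{\rm dro})\le r\hat\sigma+\varepsilon M+2\|\ell^*-g\|_\infty .$$

*Proof.* Put $\Delta=\ell_{f_{\rm dro}}-\ell^*$, $U=\sup_{Q\in\mathcal K}Q\ell^*$ and $a=\varepsilon M+2\|\ell^*-g\|_\infty$. We may assume $a<\infty$, so that $U<\infty$. Every $Q\in\mathcal K$ satisfies $(Q-Q^\circ)\ell^*\le a$. By Cauchy–Schwarz, $|(Q^\circ-P)h|\le r\sigma(h)$ for $h\in L^2(P)$.

Since $P\in\mathcal K$, optimality of $f_{\rm dro}$ gives $P\Delta\le U-P\ell^*\le a+r\sigma(\ell^*)$.

Since $Q^\circ\in\mathcal K$, optimality also gives $Q^\circ\ell_{f_{\rm dro}}\le U$. Hence
$$P\Delta\le Q^\circ\Delta+r\sigma(\Delta)\le (U-Q\ell^*)+a+r\sigma(\Delta).$$
Let $Q\ell^*$ approach $U$. ∎

The first half of this proof is the argument of [20]. The second half evaluates the same inequality at $Q^\circ$, and the width of $\mathcal K$ drops out. For this it is essential that $Q^\circ$ belongs to $\mathcal K$.

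The best pair $(r,\varepsilon)$ depends on unknown quantities, so we want a set that is anchored at many pairs at once. Given symmetric convex sets $\mathcal A_0,\dots,\mathcal A_I$ of signed measures of total mass zero, define the *layered set*
$$\mathcal K=\Big\{Q\in\mathcal P:\ \Big\|Q-\hat P-\sum_{i=0}^I\nu_i\Big\|_*\le\eta\ \text{ for some }\nu_i\in\mathcal A_i\Big\}.\tag{3}$$

**Theorem 3.3 (Layered Sets Are Anchored).** *Fix $0\le m\le I$. Suppose that*

*(i) $\|P-\hat P-\sum_i\nu_i^P\|_*\le\eta/2$ for some $\nu_i^P\in\mathcal A_i$;*

*(ii) for each $\nu\in2(\mathcal A_0+\dots+\mathcal A_m)$ there is $u\ge-1$ with $Pu=0$, $Pu^2\le r^2$ and $\|\nu-uP\|_*\le\eta/2$.*

*Then the set (3) contains $P$ and is $(r,\varepsilon)$-anchored with $\varepsilon=2\eta+2\sum_{i>m}\sup_{\nu\in\mathcal A_i}\|\nu\|_*$.*

*Proof.* Coverage follows from (i). Let $Q\in\mathcal K$ have layers $\nu_i$. Apply (ii) to $\sum_{i\le m}(\nu_i-\nu_i^P)$ and set $Q^\circ=(1+u)P$. This is a probability measure with $\chi^2(Q^\circ\|P)\le r^2$, and
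$$\Big\|Q^\circ-\hat P-\sum_{i\le m}\nu_i-\sum_{i>m}\nu_i^P\Big\|_*\le\eta .$$
Thus $Q^\circ\in\mathcal K$, and $\|Q-Q^\circ\|_*\le2\eta+\sum_{i>m}\|\nu_i-\nu_i^P\|_*$. ∎

In words, $Q^\circ$ takes its coarse layers from the adversary and its fine layers from the truth. A Minkowski sum permits this exchange at every level.

We now specify the layers. Fix $\delta\in(0,1)$ and set
$$t=\log(e/\delta),\qquad L=t+\log n,\qquad s_j=2^{-j},\qquad A=1250,\qquad\kappa=200A .$$
The two constants are not optimized. A *profile* is a positive sequence $\mathbf r=(r_0,\dots,r_J)$ with $r_j\le r_{j+1}\le2r_j$. Put $\varepsilon_j=s_jr_j$, which is nonincreasing, and $b=1/(\kappa r_J)$.

Start from $j_{-1}=j_0=0$. Let $j_i$ be the first $j>j_{i-1}$ with both $r_j\ge2r_{j_{i-1}}$ and $\varepsilon_j\le\varepsilon_{j_{i-1}}/2$, or $J$ if there is none. Stop when $j_I=J$. For a distribution $S$, let
$$T_S(b)=\{uS:\ Su=0,\ Su^2\le1,\ |u|\le b\}.$$
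Define $\mathcal K(\mathbf r)$ by (3) with
$$\mathcal A_i=\{\nu\in Ar_{j_i}T_{\hat P}(b):\ \|\nu\|_*\le A\varepsilon_{j_{i-1}}\},\qquad \eta=48A\varepsilon_J .\tag{4}$$
Each layer reweights the sample. Later layers are larger in $\chi^2$-divergence and smaller in $\|\cdot\|_*$.

To calibrate the profile, write $\bar g=g-Pg$ and
$$\rho_S(g)=\sup\{S(u\bar g):\ Su^2\le1,\ |u|\le b\}.$$
For $g\in\mathcal G$, Cauchy–Schwarz and the choice $u=\bar g/\max\{\sigma(g),2/b\}$ give, respectively,
$$\rho_P(g)\le\sigma(g)\le1,\qquad \sigma(g)^2\le\max\{\rho_P(g)^2,\ 2\rho_P(g)/b\}.\tag{5}$$
Let $\mathfrak R(\mathcal V)=\mathbb E\sup_{h\in\mathcal V}n^{-1}\sum_i\omega_ih(z_i)$, where the $\omega_i$ are independent uniform signs.

**Theorem 3.4 (Calibration).** *Let $\mathbf r$ be a deterministic profile such that*

*(a) $\sqrt{t/n}\le r_0\le s_J$ and $s_J\ge16\kappa\min\{r_J,\sqrt{L/n}\}$;*

*(b) $\mathfrak R(\{\bar g:g\in\mathcal G,\ \rho_P(g)\le s_j\})\le\varepsilon_j$ for all $j\le J$.*

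*With probability at least $1-\delta/2$, the following holds for every profile $\hat{\mathbf r}$ with $r_j\le\hat r_j\le4r_j$ for all $j$. The set $\mathcal K(\hat{\mathbf r})$ contains $P$ and is $(Cr_j,C\varepsilon_j)$-anchored for all $j\le J$.*

The proof is in Appendix B. It compares $\rho_P$ and $\rho_{\hat P}$ uniformly on $\mathcal G$. By duality, this lets us exchange bounded reweightings of $\hat P$ and of $P$, even when the two measures are mutually singular.

## 4 Specialization to MMD DRO

### 4.1 Generalization Bounds

Let $k$ be a continuous positive definite kernel on a compact set $\mathcal Z\subset\mathbb R^d$, with $k(z,z)\le K^2$. Take $\mathcal G=\{g:\|g\|_{\mathcal H}\le1/K\}$, so that $\|\cdot\|_*$ is the MMD divided by $K$.

Let $\hat\lambda_l$ be the eigenvalues of the centered Gram matrix divided by $n$. Let $J\ge0$ be the largest integer with $s_J\ge16\kappa\sqrt{L/n}$, and put
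$$\hat N(\tau)=\sum_l\frac{\hat\lambda_l}{\hat\lambda_l+\tau},\qquad \hat r_j=8\sqrt{\frac{\hat N(K^2s_j^2)+t}{n}} .$$
This is a profile because $\hat N(\tau)\le\hat N(\tau/4)\le4\hat N(\tau)$. *Layered MMD DRO* uses $\mathcal K=\mathcal K(\hat{\mathbf r})$, or $\mathcal K=\mathcal P$ if no such $J$ exists. For $M>0$, define
$$\Psi(s)=\sqrt{\frac{\sum_l\min\{s^2,M^2\lambda_l\}+s^2t}{n}},\qquad \sigma_n=KM\min\{1,\sqrt{L/n}\}.$$

**Theorem 4.1 (Generalization Bounds for Layered MMD DRO).** *For every $P$, the following holds with probability at least $1-\delta$. The set $\mathcal K$ contains $P$. Moreover, simultaneously for all $M>0$, all hypothesis classes with $\|\ell^*\|_{\mathcal H}\le M$ and all DRO solutions,*
$$\mathcal E(f_{\rm dro})\le C\,\Psi\big(\max\{\hat\sigma,\sigma_n\}\big).\tag{6}$$

We outline the proof and give the details in Appendix C. At scale $s_j$, a ridge decomposition writes the sampling error as a reweighting of $P$ plus a remainder that is small in MMD. The reweighting is bounded outside a negligible set, which verifies condition (b) of Theorem 3.4. We then apply Theorem 3.2 at the scale nearest to $\hat\sigma/(KM)$.

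A class satisfies the *Bernstein condition* with $B>0$ and $\beta\in[0,1]$ if
$$\sigma(\ell_f-\ell^*)^2\le B\,\mathcal E(f)^\beta\quad\text{for all }f\in\mathcal F.\tag{7}$$
Write $\Lambda_D=\sum_{l>D}\lambda_l$ for integers $D\ge0$.

**Corollary 4.2 (Fast Rates).** *On the event of Theorem 4.1, every class that satisfies (7) and $\|\ell^*\|_{\mathcal H}\le M$ has*
$$\mathcal E(f_{\rm dro})\le C\inf_{D\ge0}\Big\{\Big(\frac{B(D+t)}n\Big)^{\frac1{2-\beta}}+M\sqrt{\frac{\Lambda_D}n}\Big\}+C\,\Psi(\sigma_n).$$

*Proof.* We have $\Psi(s)\le s\sqrt{(D+t)/n}+M\sqrt{\Lambda_D/n}$. With $x=\mathcal E(f_{\rm dro})$, (6) and (7) give
$$x\le C\sqrt{Bx^\beta(D+t)/n}+C\big(M\sqrt{\Lambda_D/n}+\Psi(\sigma_n)\big).$$
One of the two terms is at least $x/2$. Solve for $x$ in each case. ∎

For fixed $K,M,B,\delta$, we obtain the following orders. The bound (1) gives $n^{-1/2}$ in every cell.

| Spectrum | $\sigma(\ell^*)=0$, no curvature | Condition (7) with $\beta=1$ |
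|---|---|---|
| Finite rank | $\sqrt{\log n}/n$ | $\sqrt{\log n}/n$ |
| $\lambda_l\lesssim e^{-cl^{1/d}}$ | $(\log n)^{(d+1)/2}/n$ | $(\log n)^d/n$ |
| $\lambda_l\lesssim l^{-1/p}$, $0<p<1$ | $(\log n)^{(1-p)/2}n^{-1+p/2}$ | $n^{-1/(1+p)}$ |

The second row covers Gaussian kernels under every $P$ on $\mathcal Z$ [2]. For general $\beta$, the last row gives $n^{-1/(2-\beta+\beta p)}$. Section 5 removes the logarithm in the first row when the rank is known.

### 4.2 Minimax Optimality

Put
$$\Gamma=\inf_{D\ge0}\big\{(BD/n)^{1/(2-\beta)}+M\sqrt{\Lambda_D/n}\big\}.$$
For fixed $\delta$, our upper bound under (7) is $O(\Gamma+\Psi(\sigma_n))$. For $D\ge1$ this is Corollary 4.2. For $D=0$, use $\sigma(\ell^*)\le M\sqrt{\Lambda_0}$ in (6).

**Theorem 4.3 (A Lower Bound for Every Spectrum).** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ have sum at most $K^2$. There is a continuous kernel on a compact subset of $\mathbb R$, with $k(z,z)\le K^2$, that has the following property. For all $n\ge1$, $M,B>0$ and $\beta\in[0,1]$, there are a hypothesis class and a family of distributions such that:*

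*(i) all losses have RKHS norm at most $M$;*

*(ii) each distribution satisfies (7), and its $l$-th covariance eigenvalue is at most $\lambda_l$ for every $l$;*

*(iii) every algorithm has excess risk at least $\Gamma/384$ with probability at least $1/5$ under some distribution in the family.*

*When $\beta=0$, each distribution also satisfies $\sigma(\ell^*)^2\le B$.*

The proof is in Appendix D. Taking $\beta=0$ and $B=s^2$ shows that the spectral sum in (6) is necessary for the bound in terms of $\sigma(\ell^*)$ as well. We do not claim that the remainder $\Psi(\sigma_n)$ is optimal. In the last two rows of the table, it does not affect the rate under (7).

### 4.3 Strengths and Limitations Compared with ERM

Condition (7) involves the other candidates through $B$ and $\beta$, but it does not limit their complexity. For example, take $z=(x,y)\in[0,1]^q\times[-1,1]$ with $x$ of bounded density. Use the squared loss, and let $\mathcal F$ contain *all* measurable functions into $[-1,1]$. ERM can interpolate the data and be inconsistent. Nevertheless, (7) holds with $B=16$ and $\beta=1$.

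Suppose that the regression function lies in the Sobolev space $H^m$ with $m>q/2$. This space is an algebra, so $\ell^*$ belongs to the RKHS of the Sobolev kernel multiplied by $(1+yy')^2$. That kernel has $\lambda_l=O(l^{-2m/q})$. Layered MMD DRO therefore attains the classical regression rate $n^{-2m/(2m+q)}$.

There are two practical limitations. Our constants are large. The inner maximization also remains infinite-dimensional, as in ordinary MMD DRO [21], and the layers add $O(n\log n)$ variables under linear and convex quadratic constraints.

### 4.4 Comparison with [20]

Since $\max\{\hat\sigma,\sigma_n\}\le KM$ and $\sum_l\lambda_l\le K^2$, the right side of (6) is at most $CKM\sqrt{(1+t)/n}$. This recovers (1) up to a constant.

The explicit constant in (1) can also be nearly retained. Normalize $K=1$, and let $\eta_0=(1+\sqrt{2\log(1/\delta)})/\sqrt n$ be the radius in [20]. Intersect $\mathcal K$ with the MMD ball of radius $2\eta_0$ around $\hat P$. Outside a further event of probability $\delta$, we have $\|P-\hat P\|_*\le\eta_0$ [20, Appendix B]. The excess risk is then at most $3M\eta_0$, which is $3/2$ times (1).

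The bound (6) survives this intersection. If $\mathcal K$ is $(r,\varepsilon)$-anchored and $Q$ lies in the intersection, replace $Q^\circ$ by $(1-\theta)Q^\circ+\theta P$, where $\theta=\varepsilon/(\varepsilon+\eta_0)$. This mixture lies in the convex set $\mathcal K$, within $2\eta_0$ of $\hat P$, and within $4\varepsilon$ of $Q$. The intersection is therefore $(r,4\varepsilon)$-anchored.

### 4.5 Extension to $\ell^*\notin\mathcal H$

On the event of Theorem 4.1, every class and every $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le M$ satisfy
$$\mathcal E(f_{\rm dro})\le C\,\Psi(\max\{\hat\sigma,\sigma_n\})+2\|\ell^*-g\|_\infty .\tag{8}$$
Appendix C proves this form directly. The ambiguity set uses neither $g$ nor $M$, so the bound can be optimized over both.

## 5 Specialization to Other Integral Probability Metrics

For a general $\mathcal G$, the layers can be calibrated from any known bound on the usual local Rademacher complexity.

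**Theorem 5.1 (Generalization Bounds for General Metrics).** *Let $\psi:(0,1]\to(0,\infty)$ be nondecreasing, with $\psi(s)/s$ nonincreasing and $\psi(1)\ge\sqrt{t/n}$. Suppose that*
$$\mathfrak R(\{\bar g:g\in\mathcal G,\ \sigma(g)\le s\})\le\psi(s)\quad\text{whenever }\psi(s)\le s^2,$$
*and let $s_*\in(0,1]$ satisfy $\psi(s_*)\le s_*^2$. Put $r_j=\psi(s_j)/s_j$, and let $J$ be the largest index with $s_J\ge16\kappa r_J$. Use $\mathcal K=\mathcal K(\mathbf r)$, or $\mathcal K=\mathcal P$ if no such $J$ exists. With probability at least $1-\delta$, we have $P\in\mathcal K$, and every class with $\ell^*\in M\mathcal G+\mathbb R$ satisfies*
$$\mathcal E(f_{\rm dro})\le CM\,\psi(\max\{s_*,\hat\sigma/M\}).$$

The proof is in Appendix E. We note two applications.

*Finite dimension.* If $\mathcal G$ spans a space of dimension $D$, Cauchy–Schwarz in an orthonormal basis permits $\psi(s)=s\sqrt{(D+t)/n}$. For $n\ge D+t$, this gives
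$$\mathcal E(f_{\rm dro})\le C\Big(\hat\sigma\sqrt{\frac{D+t}n}+M\frac{D+t}n\Big).$$
Under (7) with $\beta=1$, the bound becomes $C(B+M)(D+t)/n$. On a sample space of $D$ points, we may take the total variation metric and $M=\|\ell^*\|_\infty$. This improves the order in [20, Theorem 5.2] and needs no lower bound on the point masses.

*Smoothness classes.* Suppose that $\mathcal G$ has supremum-norm metric entropy $O(x^{-2p})$ at radius $x$, with $0<p<1$. The maximal inequality [17, Lemma 3.4.2] permits $\psi(s)=c_{\mathcal G}s^{1-p}/\sqrt n+s\sqrt{t/n}$. Under (7), the rate is $n^{-1/(2-\beta+\beta p)}$. For the 1-Wasserstein distance on an interval, $p=1/2$. With $\beta=1$, this gives $n^{-2/3}$ in place of the $n^{-1/2}$ of [20, Theorem 5.1]. We claim no improvement for the Wasserstein distance in higher dimensions.

## 6 An Explicit Example

The following example shows that a better analysis or a better radius for the ordinary ball cannot give (6).

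**Proposition 6.1.** *Let $\mathcal Z=[-1,1]^2$ carry the linear kernel, and write $z=(x,y)$. Under $P$, let $x$ be a uniform sign and let $y=0$. Consider the three losses $y$, $a$ and $x+a$, where $a=1/(2\sqrt n)$. With probability at least $3/32$, DRO over the MMD ball around $\hat P$ has excess risk $a$ for all radii $\eta\ge0$ simultaneously.*

*Proof.* The true loss is $y$, and both alternatives have excess risk $a$. The three worst-case values are
$$\min\{\eta,1\},\qquad a,\qquad\min\{\hat Px+\eta,1\}+a.$$
By the Paley–Zygmund inequality and symmetry, $\hat Px<-a$ with probability at least $3/32$. On this event, the third value is smaller than the first if $\eta\le1$. The second is smaller than the first if $\eta>1$. ∎

Here $\sigma(\ell^*)=0$, so Theorem 4.1 gives $O(\sqrt{\log n}/n)$ and Theorem 5.1 gives $O(1/n)$. Curvature does not rescue the radius of [20] either. The subclass $\{y,a\}$ satisfies (7) for every $B$, yet that radius always selects $a$.

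## Appendix A Review of Concentration Inequalities

Besides the scalar Bernstein inequality, we use three results.

**(A1) Talagrand's inequality** [1, Theorem 2.1]. Suppose that each $h\in\mathcal V$ has $|h|\le H$ and variance at most $v$. With probability at least $1-e^{-x}$,
$$\sup_{h\in\mathcal V}(P-\hat P)h\le4\mathfrak R(\mathcal V)+\sqrt{2vx/n}+3Hx/n .$$
The same holds for $\hat P-P$. We also use the contraction inequality $\mathfrak R(\Phi\circ\mathcal V)\le b\,\mathfrak R(\mathcal V)$ for $b$-Lipschitz $\Phi$ [1, Appendix A].

**(A2) Hilbert-space Hoeffding inequality** [14]. The mean of $n$ iid centered vectors of norm at most $H$ has norm greater than $y$ with probability at most $2e^{-ny^2/(2H^2)}$.

**(A3) Matrix Bernstein inequality** [8]. Let $W$ be a centered random symmetric matrix with $\|W\|\le H$, $\|\mathbb EW^2\|\le v$ and $\operatorname{tr}\mathbb EW^2\le vD$. For $x\ge3$, with probability at least $1-2De^{-x/2}$, the mean of $n$ independent copies has norm at most $\sqrt{2vx/n}+Hx/(3n)$. This extends to operators on a separable Hilbert space by taking increasing finite-dimensional compressions.

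## Appendix B Proof of Theorem 3.4

Throughout, $b=1/(\kappa r_J)$ and $\rho_S$ refer to the deterministic profile. Let $\mathcal G_j=\{g\in\mathcal G:\rho_P(g)\le s_j\}$.

**Step 1: Sampling error at all scales.** We show that, with probability at least $1-\delta/4$,
$$|(P-\hat P)g|\le12r_j\max\{\rho_P(g),s_j\}\qquad(g\in\mathcal G,\ j\le J).\tag{9}$$

Put $Z_j=\sup_{g\in\mathcal G_j}(P-\hat P)g$. Since $\frac12\mathcal G_j\subset\mathcal G_{j+1}$, the ratio $Z_j/s_j$ is nondecreasing in $j$. Group the indices by the interval $[2^mt,2^{m+1}t)$, $m\ge0$, that contains $nr_j^2$.

Let $j$ be the largest index of the $q$-th nonempty group, and set $x=t+q$. Then $nr_j^2\ge2^{q-1}t\ge x/2$. Also $s_J\ge n^{-1/2}$ gives $q\le J+1\le1+\log n$, so $x\le2L$. By (a),
$$x/n\le2r_j^2,\qquad x/n\le2r_j\min\{r_J,\sqrt{L/n}\}\le2r_js_J/\kappa .$$
By (5), the variances on $\mathcal G_j$ are at most $v=\max\{s_j^2,2\kappa s_jr_J\}$. Hence
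$$2vx/n\le\max\{4\varepsilon_j^2,\ 8\varepsilon_j\varepsilon_J\}\le8\varepsilon_j^2.$$
Now (A1) with $H=2$ and condition (b) give $Z_j\le(4+\sqrt8+12/\kappa)\varepsilon_j\le8\varepsilon_j$.

The failure probabilities sum to at most $\sum_{q\ge1}e^{-t-q}\le\delta/4$. Within a group, the $r_j$ differ by a factor of at most $\sqrt2$. Monotonicity therefore gives $Z_j/s_j\le12r_j$ for every $j$. Scaling $g$ into $\mathcal G_j$ and using symmetry proves (9).

**Step 2: Comparison of $\rho_P$ and $\rho_{\hat P}$.** Write $s=s_J$. We show that, with probability at least $1-\delta/4$, all $g\in\mathcal G$ satisfy
$$\rho_{\hat P}(g)\le4\max\{\rho_P(g),s\},\qquad\rho_P(g)\le4\max\{\rho_{\hat P}(g),s\}.\tag{10}$$

Let $\Phi(y)=\max_{|u|\le b}(uy-su^2/2)$. This function is even, convex and $b$-Lipschitz, and it vanishes at $0$. For any distribution $S$,
$$\rho_S(g)\le S\Phi(\bar g)+s/2,\qquad\rho_S(g)\le s\ \Longrightarrow\ S\Phi(\bar g)\le s.\tag{11}$$
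The first statement follows from the definitions. For the second, any $|u|\le b$ with $Su^2=y^2$, $y\ge0$, satisfies $S(u\bar g)-sy^2/2\le s\max\{1,y\}-sy^2/2\le s$.

Let $\mathcal G'=\{g\in\mathcal G:P\Phi(\bar g)\le3s\}$. By (11), $\mathcal G'\subset4\mathcal G_J$. The functions $\Phi(\bar g)$ with $g\in\mathcal G'$ are bounded by $2b$ and have variance at most $6bs$. By contraction, their Rademacher complexity is at most $4b\varepsilon_J=4s/\kappa$.

Take $x=t+2\le3t$. Condition (a) gives $x/n\le3r_Js/\kappa$, so $bx/n\le3s/\kappa^2$. Apply (A1) in both directions. Outside an event of probability $2e^{-t-2}\le\delta/4$,
$$\sup_{g\in\mathcal G'}|(P-\hat P)\Phi(\bar g)|\le(16/\kappa+6/\kappa+18/\kappa^2)s\le s.\tag{12}$$

If $\rho_P(g)\le s$, then (11) and (12) give $\hat P\Phi(\bar g)\le2s$, so $\rho_{\hat P}(g)\le4s$.

If $\rho_{\hat P}(g)\le s$, then $\hat P\Phi(\theta\bar g)\le s$ for all $\theta\in[0,1]$. If $P\Phi(\bar g)$ exceeded $3s$, some such $\theta$ would have $P\Phi(\theta\bar g)=3s$, contradicting (12). Hence $\rho_P(g)\le4s$ by (11). Scaling $g$ now proves (10).

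The rest of the proof is deterministic on the event where (9) and (10) hold.

**Step 3: Duality.** Suppose that $\nu g\le\alpha(\rho_S(g)+s')$ for all $g\in\mathcal G$, where $\alpha,s'>0$. The set $\mathcal U=\{u:Su^2\le1,\ |u|\le b\}$ is convex and weakly compact in $L^2(S)$. The map $(u,g)\mapsto\nu g-\alpha S(u\bar g)$ is affine and continuous in each argument. By the minimax theorem [15] and symmetry of $\mathcal G$, some $u\in\mathcal U$ satisfies
$$|\nu g-\alpha S(u\bar g)|\le\alpha s'\qquad(g\in\mathcal G).$$
The measure $\pi=\alpha(u-Su)S$ lies in $2\alpha T_S(b)$, and $\pi g=\alpha S(u\bar g)-\alpha(Su)(S\bar g)$. Since $|Su|\le1$,
$$\|\nu-\pi\|_*\le\alpha(s'+\|S-P\|_*).\tag{13}$$

We apply this twice. First, (9) and (10) give $(P-\hat P)g\le48r_j(\rho_{\hat P}(g)+s_j)$. Also $\|\hat P-P\|_*\le12r_0\le12s_j$, by (5), (9) and (a). Thus (13) with $S=\hat P$ provides measures $\pi_j$ such that
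$$\pi_j\in96r_jT_{\hat P}(b),\qquad\|P-\hat P-\pi_j\|_*\le624\varepsilon_j.\tag{14}$$

Second, every $\nu\in T_{\hat P}(b)$ satisfies $\nu g\le\rho_{\hat P}(g)\le4(\rho_P(g)+s_J)$. Thus (13) with $S=P$ shows that
$$\text{each }\nu\in T_{\hat P}(b)\text{ is within }4s_J\text{ of an element of }8T_P(b).\tag{15}$$

**Step 4: The conditions of Theorem 3.3.** Let $\hat b$, $\hat\varepsilon_j$, $j_i$, $\mathcal A_i$ and $\eta$ be built from $\hat{\mathbf r}$. Since $b/4\le\hat b\le b$,
$$T_{\hat P}(\hat b)\subset T_{\hat P}(b)\subset4T_{\hat P}(\hat b).$$

Set $\nu_0^P=\pi_0$ and $\nu_i^P=\pi_{j_i}-\pi_{j_{i-1}}$ for $i\ge1$. By (14),
$$\nu_i^P\in768\hat r_{j_i}T_{\hat P}(\hat b),\qquad\|\nu_i^P\|_*\le1248\hat\varepsilon_{j_{i-1}}.$$
For $i=0$, the second bound uses $\|u\hat P\|_*\le(\hat Pu^2)^{1/2}$. Hence $\nu_i^P\in\mathcal A_i$. These measures sum to $\pi_J$, and $624\varepsilon_J\le\eta/2$. This proves condition (i).

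At every step $j_{i-1}\to j_i$ except possibly the last, $\hat r$ at least doubles and $\hat\varepsilon$ at least halves. Therefore, for $0\le m\le I$,
$$\sum_{i\le m}\hat r_{j_i}\le3\hat r_{j_m},\qquad\sum_{i>m}\hat\varepsilon_{j_{i-1}}\le2\hat\varepsilon_{j_m}.$$
In particular, $2(\mathcal A_0+\dots+\mathcal A_m)\subset6A\hat r_{j_m}T_{\hat P}(b)$. By (15), each element of this set is within $24A\hat r_Js_J=\eta/2$ of some $uP\in48A\hat r_{j_m}T_P(b)$. Its density satisfies $|u|\le192A/\kappa\le1$. This proves condition (ii).

By Theorem 3.3, $\mathcal K(\hat{\mathbf r})$ contains $P$ and is $(48A\hat r_{j_m},100A\hat\varepsilon_{j_m})$-anchored for every $m$.

**Step 5: The remaining scales.** Let $j_{i-1}<j<j_i$. The index $j_i-1$ fails one of the two selection conditions.

- If $\hat r_{j_i-1}<2\hat r_{j_{i-1}}$, then $\hat r_{j_i}\le4\hat r_j$ and $\hat\varepsilon_{j_i}\le\hat\varepsilon_j$. Use $m=i$.
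- If $\hat\varepsilon_{j_i-1}>\hat\varepsilon_{j_{i-1}}/2$, then $\hat\varepsilon_{j_{i-1}}\le2\hat\varepsilon_j$ and $\hat r_{j_{i-1}}\le\hat r_j$. Use $m=i-1$.

Since $\hat r_j\le4r_j$, the set is $(Cr_j,C\varepsilon_j)$-anchored in both cases. ∎

## Appendix C Proof of Theorem 4.1

We prove (8), which contains (6). Rescale the kernel so that $K=1$.

If $J$ does not exist, then $t+\log n>n/(16\kappa)^2$. Together with $t\ge1$, this bounds $t/n$ below by a positive absolute constant, so $M\le C\Psi(\sigma_n)$. The set $\mathcal P$ is $(0,2)$-anchored, and Theorem 3.2 gives the claim. Assume from now on that $J$ exists.

Let $\phi(z)=k(z,\cdot)-\int k(z',\cdot)\,dP(z')$ and $\Sigma=P(\phi\otimes\phi)$. Then $\|\phi\|\le2$, $\operatorname{tr}\Sigma\le1$ and $\bar g=\langle g,\phi\rangle$. Define
$$N(\tau)=\sum_l\frac{\lambda_l}{\lambda_l+\tau},\qquad r_j=4\sqrt{\frac{N(s_j^2)+t}n}.$$
This is a profile. It satisfies condition (a) of Theorem 3.4 because $r_0\le4\sqrt{2t/n}\le s_J$.

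**Step 1: Condition (b).** Fix $j$ and let $\tau=s_j^2$. Put
$$\xi=\frac1n\sum_i\omega_i\phi(z_i),\qquad h=(\Sigma+\tau)^{-1}\xi,\qquad v(z)=\langle h,\phi(z)\rangle .$$
Then $\langle g,\xi\rangle=P(v\bar g)+\tau\langle g,h\rangle$. Since $\mathbb E\,\xi\otimes\xi=\Sigma/n$,
$$\mathbb E\,Pv^2=\frac1n\sum_l\frac{\lambda_l^2}{(\lambda_l+\tau)^2}\le\frac{r_j^2}{16},\qquad\mathbb E\|\tau h\|^2=\frac1n\sum_l\frac{\tau^2\lambda_l}{(\lambda_l+\tau)^2}\le\frac{\varepsilon_j^2}{16}.$$

Let $w=s_J/(4\kappa s_j)$. The inequality $\varepsilon_J\le\varepsilon_j$ gives $w\le br_j/4$. Hence $v\mathbf 1_{\{|v|\le w\}}$, divided by $\max\{(Pv^2)^{1/2},r_j/4\}$, is admissible in the definition of $\rho_P$. It follows that
$$\mathbb E\sup_{g\in\mathcal G_j}\langle g,\xi\rangle\le\tfrac34\varepsilon_j+2\,\mathbb E\,P\big(|v|\mathbf 1_{\{|v|>w\}}\big).\tag{16}$$

For fixed $z$, the value $v(z)$ is a mean of $n$ iid centered variables. They are bounded by $4/\tau$ and have variance at most $4\sup_{\lambda\ge0}\lambda/(\lambda+\tau)^2=1/\tau$. Since $w\le1/4$ and $n\tau w^2\ge16L$, Bernstein's inequality gives
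$$\mathbb P(|v(z)|>w)\le2e^{-n\tau w^2/4}\le2n^{-4}.$$
Also $|v|\le4/\tau\le n$. By Fubini's theorem, the last term of (16) is at most $4n^{-3}\le\varepsilon_j/4$. This proves (b).

**Step 2: The empirical profile.** Put $\tau_*=s_J^2\ge256\kappa^2L/n$ and $X=(\Sigma+\tau_*)^{-1/2}\phi$, so that $\|X\|^2\le H:=4/\tau_*$. The operator $W=X\otimes X-P(X\otimes X)$ satisfies
$$\|W\|\le H,\qquad\mathbb EW^2\preceq H\,\Sigma(\Sigma+\tau_*)^{-1},$$
and $N(\tau_*)\le n$. Apply (A3) with variance bound $H$, $D=n$ and $x=8L$, noting that $Hx/n\le1/(8\kappa^2)$. Together with (A2), this gives
$$\|\hat PW\|\le1/20,\qquad\|\hat PX\|^2\le1/25.$$

For $\tau=s_j^2$, the variable $Y_\tau=\|(\Sigma+\tau)^{-1/2}\phi\|^2$ lies in $[0,H]$. It has mean $N(\tau)$ and variance at most $HN(\tau)$. The scalar case of (A3), with $x=8L$, gives
$$|\hat PY_\tau-N(\tau)|\le(N(\tau)+1)/10$$
at each of the $J+1\le n$ scales. The total failure probability in this step is at most $6e^{-4t}\le\delta/2$.

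The empirical covariance $\hat\Sigma=\hat P(\phi\otimes\phi)-\hat P\phi\otimes\hat P\phi$ has the $\hat\lambda_l$ as its nonzero eigenvalues. For $\tau\ge\tau_*$, the bounds on $\hat PW$ and $\hat PX$ imply
$$0.9(\Sigma+\tau)\preceq\hat\Sigma+\tau\preceq1.1(\Sigma+\tau),\qquad 0\le\hat PY_\tau-\operatorname{tr}\hat\Sigma(\Sigma+\tau)^{-1}\le1/25 .$$
Since $\hat N(\tau)=\operatorname{tr}\hat\Sigma(\hat\Sigma+\tau)^{-1}$, at each scale we obtain
$$\frac{0.9N(\tau)-0.14}{1.1}\le\hat N(\tau)\le\frac{1.1N(\tau)+0.1}{0.9}.$$
As $t\ge1$, the quantities $\hat N(\tau)+t$ and $N(\tau)+t$ are within a factor of $4$. Hence $r_j\le\hat r_j\le4r_j$ for all $j$.

**Step 3: Choice of scale.** By Theorems 3.4 and 3.2, on an event of probability at least $1-\delta$ that does not depend on the class, we have $P\in\mathcal K$ and
$$\mathcal E(f_{\rm dro})\le Cr_j(\hat\sigma+Ms_j)+2\|\ell^*-g\|_\infty\qquad(j\le J).$$
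If $\hat\sigma>M$, take $j=0$ and use $r_0\hat\sigma\le6\Psi(\hat\sigma)$.

Otherwise, take the largest $j\le J$ with $Ms_j\ge\hat\sigma$. Either $Ms_j<2\hat\sigma$, or $j=J$ and $Ms_j\le32\kappa\sigma_n$. Since $\tau N(\tau)\le\sum_l\min\{\tau,\lambda_l\}$, we have $Mr_js_j\le4\Psi(Ms_j)$. Finally, $\Psi$ is nondecreasing and $\Psi(as)\le a\Psi(s)$ for $a\ge1$. These facts give (8). ∎

## Appendix D Proof of Theorem 4.3

We use Assouad's hypercube method. Identify $\mathcal Z=\{\pm1\}^{\mathbb N}$ with the Cantor set, write $z^{(l)}$ for the coordinates, and let
$$k(z,z')=\sum_l\lambda_lz^{(l)}z'^{(l)}.$$
Put $\gamma=1/(4\sqrt n)$. For $\theta\in\{\pm1\}^{\mathbb N}$, let $P_\theta$ have independent coordinates with means $-\gamma\theta_l$. Its covariance eigenvalues are $(1-\gamma^2)\lambda_l$. We may assume $\Gamma>0$, and we ignore coordinates with $\lambda_l=0$.

**Choice of weights.** Let $a=\gamma B\Gamma^{\beta-1}/2$. We claim that there are $a_l\in[0,a]$ and an integer $D\ge0$ with
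$$\sum_la_l^2/\lambda_l\le M^2,\qquad\sum_la_l\ge\max\{aD,\ M\sqrt{\Lambda_D}\}.$$
If $\sum_la^2/\lambda_l\le M^2$, only finitely many $\lambda_l$ are positive. Let $D$ be their number and take $a_l=a$.

Otherwise, take $a_l=\min\{a,c\lambda_l\}$, where $c>0$ is chosen by continuity so that $\sum_la_l^2/\lambda_l=M^2$. Let $D=\#\{l:c\lambda_l>a\}$. Then
$$\sum_la_l=aD+c\Lambda_D,\qquad \sum_la_l\ge\sum_l\frac{a_l^2}{c\lambda_l}=\frac{M^2}c.$$
The claim follows because $\max\{c\Lambda_D,M^2/c\}\ge M\sqrt{\Lambda_D}$.

For this $D$, the definition of $\Gamma$ gives either $M\sqrt{\Lambda_D/n}\ge\Gamma/2$ or $BD/n\ge\Gamma^{2-\beta}/4$. In both cases $2\gamma\sum_la_l\ge\Gamma/64$. Scale the $a_l$ down to obtain equality.

**The class.** Let $\ell_f(z)=\sum_la_lf_lz^{(l)}$ for $f\in\{\pm1\}^{\mathbb N}$. All these losses have norm at most $M$. Under $P_\theta$, the decision $\theta$ is optimal, and
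$$\mathcal E(f)=2\gamma\sum_{f_l\ne\theta_l}a_l\le\frac\Gamma{64},\qquad\sigma(\ell_f-\ell_\theta)^2\le4\sum_{f_l\ne\theta_l}a_l^2\le B\Gamma^{\beta-1}\mathcal E(f)\le B\mathcal E(f)^\beta.$$
When $\beta=0$, we also have $\sigma(\ell_\theta)^2\le a\sum_la_l\le B$.

**Testing.** Draw $\theta$ uniformly. The posterior of $\theta_l$ depends only on the $l$-th coordinates of the data. Their two possible joint laws have Kullback–Leibler divergence $n\gamma\log\frac{1+\gamma}{1-\gamma}\le1/6$. By Pinsker's inequality, their total variation distance is at most $1/3$.

Every algorithm therefore errs on each $\theta_l$ with probability at least $1/3$. The variable $64\mathcal E/\Gamma$ lies in $[0,1]$ and has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/5$. The same is then true under some fixed $\theta$. ∎

## Appendix E Proof of Theorem 5.1

If no $J$ exists, then $\psi(1)>1/(16\kappa)$. Since $s_*\ge\psi(s_*)/s_*\ge\psi(1)$, we get $\psi(s_*)\ge(16\kappa)^{-2}$. The claim follows from Theorem 3.2, because $\mathcal P$ is $(0,2)$-anchored.

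Otherwise, the monotonicity assumptions make $\mathbf r$ a profile, and it satisfies condition (a) of Theorem 3.4. For $j\le J$, we have $\psi(s_j)\le s_j^2$ and $2/b=2\kappa r_J\le s_j$. By (5), $\rho_P(g)\le s_j$ then implies $\sigma(g)\le s_j$. This gives condition (b).

Next, $s_J\le32\kappa s_*$. This is immediate if $s_{J+1}<s_*$. If $s_{J+1}\ge s_*$, maximality of $J$ gives
$$s_{J+1}<16\kappa\,\psi(s_{J+1})/s_{J+1}\le16\kappa\,\psi(s_*)/s_*\le16\kappa s_*.$$

Since $\hat\sigma\le M$, we may take the largest $j\le J$ with $s_j\ge\hat\sigma/M$. It satisfies $s_j\le32\kappa\max\{s_*,\hat\sigma/M\}$. Theorems 3.4 and 3.2 now give $P\in\mathcal K$ and
$$\mathcal E(f_{\rm dro})\le CM\psi(s_j)\le32\kappa\,CM\,\psi(\max\{s_*,\hat\sigma/M\}).\qquad∎$$
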